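# A Short Proof of the Learning Bound for Predictive ABC via a Product Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive approximate Bayesian computation (P-ABC) estimates a posterior by solving an empirical saddle point problem. Its main guarantee, due to Yang, Dai, Kiyavash and He, is a probably approximately correct (PAC) bound for $\beta$-mixing samples and classes of finite pseudo-dimension. The original proof imports a blocking and symmetrization inequality together with Haussler's covering bound. In this paper, we give a self-contained proof with the same constants. The main step is to expand a product and read each term as a conditional probability. No covering numbers, ghost-sample symmetrization, coupling theorem or imported concentration inequality is needed.

## 1 Introduction

Approximate Bayesian computation (ABC) infers a parameter $\theta$ from data $y$ when the model can be simulated but its likelihood cannot be evaluated. Yang et al. [2018] fit a conditional density $q(\theta|y)$ to $N$ simulated pairs through a saddle point formulation of an $f$-divergence. Their main result, Theorem 1 of that paper, bounds the excess divergence of the exact empirical solution.

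The difficulty in that theorem is to control empirical averages of dependent samples uniformly over an infinite class of real-valued functions. The closest existing arguments fall into two groups.

**Covering-based proofs.** Yang et al. invoke Lemma 5 of Antos et al. [2008]. That lemma combines the independent blocks of Yu [1994] with the argument of Pollard [1984], which uses a ghost sample, random signs, a finite cover and Hoeffding's inequality. The size of the cover is then bounded by the packing theorem of Haussler [1995], which has a substantial proof of its own.

**Covering-free proofs.** Mohri and Rostamizadeh [2008] combine independent blocks with Rademacher complexity, which must then be bounded separately. For independent data, Portier [2026] gives an elementary proof of relative deviation bounds for classes of finite pseudo-dimension. It writes functions as integrals of indicators, introduces a ghost sample through Jensen's inequality, symmetrizes, and applies a sub-Gaussian bound to each of the patterns counted by Sauer's lemma. Bounds for independent data can be lifted to mixing data by Berbee's coupling [Barrera and Gobet, 2021]. This combination is the simplest earlier route we know to a bound of the present type. For finite set systems, Csikós and Mustafa [2020] present a folklore proof that replaces symmetrization by recursive subsampling and Chernoff's bound.

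These arguments reduce the class to finitely many cases and then prove concentration for each case. We instead bound the expectation of a supremum directly, by an expected number of patterns. Specifically:

- we prove a product inequality (Proposition 1) whose two-step proof replaces discretization, symmetrization and the concentration bound for each pattern;
- we deduce the full theorem of Yang et al., with its stated constants, for every sample size, pseudo-dimension and mixing exponent.

Every lemma we use, including Sauer's, is proved below.

## 2 The Saddle Point Estimator

We recall the setting of Yang et al. [2018], making explicit the conventions used in their proof.

### 2.1 Objectives

Let $\mu$ be the law of $z=(\theta,y)$, with density $p(y|\theta)\pi(\theta)$ on a standard Borel space. For samples $Z_1,\dots,Z_N$, write $\mu g=\int g\,\mathrm d\mu$ and $\widehat\mu_N g=N^{-1}\sum_i g(Z_i)$. We also write $[n]=\{1,\dots,n\}$ and $[x]_+=\max(x,0)$.

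Let $\nu$ be the convex function defining the $f$-divergence, with the usual normalization $\nu(1)=0$, and let $\nu^*(u)=\sup_r\{ur-\nu(r)\}$. For a candidate posterior $q\in\mathcal P$ and a dual function $u\in\mathcal U$, define

$$
\phi_{q,u}(\theta,y)=u(\theta,y)-\int\nu^*(u(\theta',y))\,q(\theta'|y)\,\mathrm d\theta'. \tag{1}
$$

The population and empirical objectives are $\Phi(q,u)=\mu\phi_{q,u}$ and $\widehat\Phi_N(q,u)=\widehat\mu_N\phi_{q,u}$.

Let $r_q$ be the density of $\mu$ with respect to $Q=q(\theta|y)p(y)$. The divergence to be minimized is

$$
R(q)=\mathsf D_\nu\big(p(y|\theta)\pi(\theta),\,q(\theta|y)p(y)\big)=\mathbb E_Q[\nu(r_q)].
$$

The saddle point formulation assumes that $\mathcal U$ contains the optimal dual function $\nu'(r_q)$ for each $q\in\mathcal P$. By the definition of $\nu^*$, we have $\Phi(q,u)=\mathbb E_Q[ur_q-\nu^*(u)]\le R(q)$, with equality at $u=\nu'(r_q)$. Hence

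$$
R(q)=\sup_{u\in\mathcal U}\Phi(q,u). \tag{2}
$$

Let $q^*$ minimize $R$ over $\mathcal P$, and let $q_N^*$ minimize $\widehat R(q)=\sup_u\widehat\Phi_N(q,u)$. The statistical error is $\epsilon_N=R(q_N^*)-R(q^*)$.

### 2.2 Samples and Function Classes

**Mixing.** The samples come from a stationary $\beta$-mixing sequence with marginal $\mu$. We use only the common marginal and the following immediate consequence of the definition of the mixing coefficients. For all $s,k\ge1$,

$$
\mathbb E\,\sup_B\big|\mathbb P(Z_{s+k}\in B\mid Z_1,\dots,Z_s)-\mu(B)\big|\le\beta_k, \tag{3}
$$

where $B$ ranges over measurable sets.

**Pseudo-dimension.** The pseudo-dimension of a class $\mathcal G$ is the largest $d$ for which there are points $z_1,\dots,z_d$ and thresholds $t_1,\dots,t_d$ such that every subset of $[d]$ equals $\{i:g(z_i)>t_i\}$ for some $g\in\mathcal G$. It is unchanged by a common affine map $g\mapsto cg+c'$ with $c\ne0$. (For $c<0$, first raise the thresholds slightly so that the $2^d$ witnesses have no ties.) As in Appendix B of Yang et al., the pseudo-dimension of $\mathcal U\times\mathcal P$ means that of the class $\{\phi_{q,u}\}$.

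**Measurability.** As usual, suprema and unions over the class are taken to be measurable. This is automatic for countable classes, and it holds after completion for the permissible classes of Pollard [1984].

## 3 Method and Theory

### 3.1 The Product Inequality

**Proposition 1.** Let $\mathcal G$ be a class of functions with values in $[0,1]$. Let $X_1,\dots,X_n\sim\mu$ and $T_1,\dots,T_n\sim\mathrm{Unif}[0,1]$ all be independent. Put $A_g=\{i:g(X_i)>T_i\}$ and $\mathcal A=\{A_g:g\in\mathcal G\}$. Then

$$
\mathbb E\,\sup_{g\in\mathcal G}\prod_{i=1}^n\big(1+g(X_i)-\mu g\big)\le\mathbb E|\mathcal A|. \tag{4}
$$

*Proof.* For $S\subseteq[n]$, let $\mathbb P(\,\cdot\mid X_S)$ denote integration over all the variables except $(X_i)_{i\in S}$.

**Step 1**: Given $X_S$, the events $\{i\in A_g\}$ are independent. Their probabilities are $g(X_i)$ for $i\in S$ and $\mu g$ for $i\notin S$. Expanding the product therefore gives

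$$
\prod_{i=1}^n\big(g(X_i)+(1-\mu g)\big)
=\sum_{S\subseteq[n]}\ \prod_{i\in S}g(X_i)\prod_{i\notin S}(1-\mu g)
=\sum_{S\subseteq[n]}\mathbb P(A_g=S\mid X_S).
$$

**Step 2**: Since $A_g=S$ implies $S\in\mathcal A$, the last sum is at most $\sum_S\mathbb P(S\in\mathcal A\mid X_S)$. This bound holds pointwise and does not depend on $g$. Its expectation is $\sum_S\mathbb P(S\in\mathcal A)=\mathbb E|\mathcal A|$. $\square$

### 3.2 The Learning Bound

Counting the sets in $\mathcal A$ and replacing the dependent samples one at a time gives the theorem. Appendix A contains the full argument.

**Theorem 1** (Yang et al. [2018, Theorem 1]). In the setting of Section 2, assume that:

1. $\beta_m\le\bar\beta\exp(-bm^\kappa)$ for all $m\ge1$, where $\bar\beta,b,\kappa>0$;
2. $\mathcal U\times\mathcal P$ has pseudo-dimension $D<\infty$;
3. every $u\in\mathcal U$ satisfies $|u|\le C_u$ and $\nu^*(u)\le C_\nu$ pointwise.

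For $N\ge1$ and $\delta\in(0,1)$, set $C_2=(512(C_\nu+C_u)^2)^{-1}$ and

$$
C_1=\log\big(N^{D/2}e/\delta\big)+\Big[\log\Big(2\max\big(16e(D+1)C_2^{D/2},\,\bar\beta\big)\Big)\Big]_+ .
$$

Then, with probability at least $1-\delta$,

$$
\epsilon_N\le\sqrt{\frac{C_1\,(\max(C_1/b,1))^{1/\kappa}}{C_2N}}. \tag{5}
$$

The right-hand side increases with $C_1$. We prove (5) with $C_1$ replaced by

$$
L=\log\big(N^{D/2}e/\delta\big)+[\log(2\bar\beta)]_+\le C_1. \tag{6}
$$

Thus the term $16e(D+1)C_2^{D/2}$, which comes from the covering argument, can be deleted.

### 3.3 Discussions

**Relationship with earlier proofs.** The table lists what each route requires once its cited lemmas are unpacked.

| Task | Yang et al. | Covering-free symmetrization | This paper |
|---|---|---|---|
| Real values to finitely many cases | Haussler's covering bound | Threshold integral and Jensen's inequality | Proposition 1 |
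| Uniform control | Ghost sample, random signs, Hoeffding's inequality | Ghost sample, random signs, sub-Gaussian bound | Proposition 1 and $e^{x-x^2}\le1+x$ |
| Counting | Sauer's lemma, inside the covering bound | Sauer's lemma | Sauer's lemma |
| Dependence | Independent block lemma | Independent blocks or Berbee's coupling | A telescoping sum using (3) |

Our treatment of dependence also matters for the full statement. The original proof leaves a failure probability of $(N/k)\beta_{k+1}$ at block length $k$. For the block length chosen there and fixed $\delta$, the mixing hypothesis bounds this by $N^{1-D/2+o(1)}$, which is not small when $D=1$. Our corresponding term is at most $\sqrt N\beta_k$, so one calculation covers all $D\ge1$.

**Relationship with known techniques.** We are not aware of an earlier appearance of (4) or its proof, but the ingredients have precedents. The product is the wealth of a constant bet, as in Waudby-Smith and Ramdas [2024]. Its expected supremum is the normalizing sum of Shtarkov [1987] for the densities $1+g-\mu g$. Uniform thresholds are a standard device for passing from functions to sets [Pollard, 1984, Portier, 2026]. Summing over $S$ while conditioning on $X_S$ resembles the sample compression argument of Littlestone and Warmuth [1986].

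The remaining steps adapt classical ideas. Lemma 1 is the counting lemma of Vapnik and Chervonenkis [1971], Sauer [1972] and Shelah [1972], proved in the form due to Pajor [1985]. Lemma 2 splits the indices into residue classes, as in Hoeffding [1963] and Barrera and Gobet [2021], and uses the replacement method of Lindeberg [1922]. Paying for dependence in expectation is familiar from coupling arguments [Rio, 2017]. Passing to a tail bound through $[x-a]_+$ appears in Panchenko [2003].

## 4 Conclusion

We proved the P-ABC learning bound from a product expansion, a counting induction and a telescoping sum. The proof keeps the hypotheses and constants of the original theorem. Since Proposition 1 and Lemma 2 do not involve the ABC objective, they apply to any bounded loss class of finite pseudo-dimension.

# Appendix

## A Proof of Theorem 1

Let $M=C_\nu+C_u$. Since $\nu(1)=0$, we have $-C_u\le u\le\nu^*(u)\le C_\nu$. The function $u$ and the integral in (1) thus both lie in $[-C_u,C_\nu]$, so $|\phi_{q,u}|\le M$. The two classes

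$$
\mathcal G_\pm=\Big\{\frac{M\pm\phi_{q,u}}{2M}:q\in\mathcal P,\ u\in\mathcal U\Big\}
$$

therefore take values in $[0,1]$ and have pseudo-dimension $D$.

Put $\Delta_\pm=\sup_{g\in\mathcal G_\pm}(\widehat\mu_Ng-\mu g)$, so that $\pm(\widehat\Phi_N-\Phi)\le2M\Delta_\pm$ for all $q$ and $u$. By (2) and the optimality of $q_N^*$,

$$
\epsilon_N\le\big(R(q_N^*)-\widehat R(q_N^*)\big)+\big(\widehat R(q^*)-R(q^*)\big)\le2M(\Delta_-+\Delta_+). \tag{7}
$$

It remains to bound $\Delta_\pm$.

### A.1 Technical Lemmas

**Lemma 1** (Counting). In Proposition 1, if $\mathcal G$ has pseudo-dimension at most $D$, then $|\mathcal A|\le1+n^D$.

*Proof.* A family of subsets of $[n]$ *shatters* $S$ if its intersections with $S$ include all subsets of $S$. We show by induction on $|\mathcal B|$ that every such family $\mathcal B$ shatters at least $|\mathcal B|$ sets.

This is clear when $|\mathcal B|\le1$. Otherwise, choose an index $i$ that belongs to some but not all members, and split $\mathcal B$ into two parts accordingly. A set $S$ shattered by either part omits $i$ and is shattered by $\mathcal B$. If both parts shatter $S$, then $\mathcal B$ also shatters $S\cup\{i\}$. So the number of sets shattered by $\mathcal B$ is at least the sum of the numbers for the two parts, which completes the induction.

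Every set shattered by $\mathcal A$ has size at most $D$. There are at most $1+n^D$ such sets, because each nonempty one is the set of entries of a $D$-tuple from $[n]$. $\square$

**Lemma 2** (Uniform deviation). Let $\mathcal G$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $D$. Let $k\ge1$ be an integer, let $\eta>0$, and suppose that $a:=N\eta^2/(8k)\ge1$. Then

$$
\mathbb P\Big(\sup_{g\in\mathcal G}(\widehat\mu_Ng-\mu g)>\eta\Big)\le2N^De^{-a}+\frac{4\beta_k}{\eta}. \tag{8}
$$

*Proof.* The event is empty if $\eta\ge1$, so assume $\eta<1$. Then $k<N$. Set $\lambda=\eta/2$, so that $N\lambda^2=2ka$. For $1\le n\le N$, define

$$
F(z_1,\dots,z_n)=\Big[\sup_{g\in\mathcal G}\sum_{i=1}^n\big(\lambda(g(z_i)-\mu g)-\lambda^2\big)-a\Big]_+ .
$$

Changing one argument changes $F$ by at most $\lambda$.

**Step 1** (independent samples): Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$, independent of the $Z_i$. For $|x|\le\lambda<1/2$, we have

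$$
e^{x-\lambda^2}\le e^{x-x^2}\le1+x.
$$

Indeed, $\log(1+x)-x+x^2$ vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$. Using $[t]_+\le e^t$ and applying Proposition 1 and Lemma 1 to the class $\{\lambda g:g\in\mathcal G\}$, we get

$$
\mathbb EF(X_1,\dots,X_n)\le e^{-a}\,\mathbb E\sup_{g\in\mathcal G}\prod_{i=1}^n\big(1+\lambda(g(X_i)-\mu g)\big)\le2N^De^{-a}.
$$

**Step 2** (samples $k$ apart): Let $I\subseteq[N]$ be a residue class modulo $k$, and list its samples in order as $Z_I=(V_1,\dots,V_n)$. For $0\le j\le n$, put

$$
h_j=\mathbb EF(V_1,\dots,V_j,X_{j+1},\dots,X_n).
$$

Since $V_1\sim\mu$, we have $h_1=h_0$. For $j\ge2$, write $V_j=Z_{s+k}$ and condition on $Z_1,\dots,Z_s$ and $X_{j+1},\dots,X_n$. This fixes every argument except the $j$-th, and leaves a function whose range lies in an interval of length $\lambda$.

In $h_j$ this function is integrated against the conditional law of $Z_{s+k}$ given $Z_1,\dots,Z_s$. In $h_{j-1}$ it is integrated against $\mu$. Thus (3) gives $h_j-h_{j-1}\le\lambda\beta_k$. Summing over $j$ and using Step 1,

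$$
\mathbb EF(Z_I)\le2N^De^{-a}+\lambda|I|\beta_k.
$$

**Step 3** (the whole sample): On the event in (8), some $g$ satisfies

$$
\sum_{i=1}^N\big(\lambda(g(Z_i)-\mu g)-\lambda^2\big)>N(\lambda\eta-\lambda^2)=2ka.
$$

Splitting this sum over the $k$ residue classes gives $\sum_IF(Z_I)>2ka-ka=ka$. By Markov's inequality and Step 2, the probability of the event is at most

$$
\frac{2kN^De^{-a}+\lambda N\beta_k}{ka}\le2N^De^{-a}+\frac{4\beta_k}{\eta},
$$

where we used $a\ge1$ and $\lambda N/(ka)=2/\lambda=4/\eta$. $\square$

### A.2 Learning Error

If $D=0$, all the functions $\phi_{q,u}$ coincide, so $\epsilon_N=0$ by (2). Assume $D\ge1$. With $L\ge1$ as in (6), choose

$$
K=(\max(L/b,1))^{1/\kappa},\qquad k=\lceil K\rceil,\qquad\eta=\sqrt{32LK/N}.
$$

Since $1\le K\le k\le2K$, these choices give

$$
a=\frac{4LK}{k}\ge2L,\qquad\beta_k\le\bar\beta e^{-L},\qquad\frac4\eta\le\sqrt N.
$$

By (6), both $e^{-L}$ and $2\bar\beta e^{-L}$ are at most $\delta/(eN^{D/2})$. For each sign, Lemma 2 therefore yields

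$$
\mathbb P(\Delta_\pm>\eta)\le2N^De^{-2L}+\sqrt N\,\bar\beta e^{-L}\le\frac{2\delta^2}{e^2}+\frac{\delta}{2e}<\frac\delta2 .
$$

With probability at least $1-\delta$, both $\Delta_+$ and $\Delta_-$ are at most $\eta$, and (7) gives

$$
\epsilon_N\le4M\eta=\sqrt{\frac{512M^2LK}{N}}=\sqrt{\frac{L\,(\max(L/b,1))^{1/\kappa}}{C_2N}}.
$$

Since $L\le C_1$, this proves Theorem 1. $\square$
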